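# OPTIMAL CONVERGENCE RATES FOR CONDITIONALLY STABLE MIXED VARIATIONAL INEQUALITIES WITH NONUNIQUE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone mixed variational inequalities with bounded domain. The operator and the right-hand side are known with total error $\eta$, and the functional with error $\varepsilon$. Assuming a conditional stability estimate for the distance to the solution set, we ask how fast any method can converge to a definite solution. In infinite-dimensional $L_p$ and Sobolev spaces, with $1<p<\infty$ and $s=\max\{2,p\}$, the optimal worst-case order under Hölder stability with exponent $\mu\in(0,1]$ is
$$\eta^{\min\{\mu,\,1/(s-1)\}}+\varepsilon^{\min\{\mu/(1+\mu),\,1/s\}},$$
up to a logarithmic factor when $\mu=1/(s-1)$. One a posteriori method attains it without knowing $\mu$, and this method converges strongly even when there is no stability estimate. On the same classes, every method that converges to the minimal-norm solution, including Browder–Tikhonov regularization, has a strictly worse order.

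## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$ and closed unit ball $B$. Fix $s\geqslant2$, put $s'=s/(s-1)$, and let $U$ be the duality mapping defined by $\langle U(x),x\rangle=\|x\|^s$, $\|U(x)\|=\|x\|^{s-1}$. Throughout the paper we suppose that
$$\langle U(x)-U(y),x-y\rangle\geqslant m\|x-y\|^s,\qquad 0<m\leqslant1. \tag{1.1}$$
This holds in $L_p$ and $W_p^k$, $1<p<\infty$, with $s=\max\{2,p\}$ (see [18]).

A *problem* is a triple $P=(A,f,\varphi)$, where $A:X\to X^*$ is monotone and hemicontinuous, $f\in X^*$, and $\varphi$ is proper, convex and lower semicontinuous with $\operatorname{dom}\varphi\subset B$. One seeks $x\in\operatorname{dom}\varphi$ such that
$$\langle A(x)-f,y-x\rangle+\varphi(y)-\varphi(x)\geqslant0,\quad\forall y\in X. \tag{1.2}$$
The condition on $\operatorname{dom}\varphi$ means that a bound for a solution is known and has been included in $\varphi$. With $T=A-f+\partial\varphi$, inequality (1.2) reads $0\in Tx$. Its solution set $S$ is nonempty, closed and convex. We write $d(x)=\operatorname{dist}(x,S)$.

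Let $\tau=(\eta,\varepsilon)\in[0,1]^2$, $\tau\ne0$. By *data of level* $\tau$ for $P$ we mean a problem $(A_h,f_\delta,\varphi_\varepsilon)$ with
$$\|(A_h(x)-f_\delta)-(A(x)-f)\|\leqslant\eta\ \text{ on }\operatorname{dom}\varphi,\qquad\varphi-\varepsilon\leqslant\varphi_\varepsilon\leqslant\varphi+\varepsilon. \tag{1.3}$$
Thus $\eta$ stands for the usual sum $h+\delta$. Put $T_\tau=A_h-f_\delta+\partial\varphi_\varepsilon$. The Browder–Tikhonov method [4, 11] solves
$$0\in T_\tau x+\alpha U(x). \tag{1.4}$$
For a suitable choice of $\alpha$ it converges to the *normal solution*, the element of $S$ of least norm.

Buong and Thuy [5] asked how $\alpha$ should be chosen and what rate results. For inverse-strongly monotone operators, under a source condition and a tangential cone condition, they obtained rates up to $(\eta+\varepsilon)^{1/(3s)}$. Rates under source conditions in Hilbert spaces are given in [8, 12, 16], under conditional stability in [3], and for convex minimization with a Hölder error bound in [14]. All these rates refer to the normal solution.

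A regularization method, however, is only required to converge to a solution. The choice of that solution is part of the design. The purpose of this paper is to find the best rate under conditional stability when both the method and this choice are free.

A *method* is any mapping that assigns an element of $X$ to the data and their level. It has the *error bound* $\omega$ on a class of problems if every $P$ in the class has a solution $x(P)$, independent of $\tau$ and of the data, such that the output is always within $\omega(\tau)$ of $x(P)$.

Let $\sigma$ be continuous on $[0,2]$, with $\sigma(0)=0$ and with $\sigma(t)/t$ positive and nondecreasing. The class $\mathcal P(\sigma)$ consists of the problems that satisfy the conditional stability estimate
$$\sigma(d(x))\leqslant\|\xi\|\quad\text{whenever }\xi\in Tx. \tag{1.5}$$
No uniqueness, differentiability or inverse-strong monotonicity is assumed. The Hölder class $\mathcal P_{\mu,\kappa}$, with $0<\mu\leqslant1$ and $\kappa>0$, is the case $d(x)\leqslant\kappa\|\xi\|^\mu$. Define
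$$\rho_\tau=\max\{\rho\in(0,1]:\ \sigma(\rho)\leqslant\eta\ \text{ or }\ \rho\sigma(\rho)\leqslant\varepsilon\},$$
$$Q_s(\rho)=\Big(\frac{\eta}{\sigma(\rho)}\Big)^{1/(s-1)}+\Big(\frac{\varepsilon}{\rho\sigma(\rho)}\Big)^{1/s},\qquad\Phi_s(\tau)=\sup_{0<\rho\leqslant1}\rho\min\{1,Q_s(\rho)\}.$$
We write $a\lesssim b$ for $a\leqslant Cb$, and $a\sim b$ for $a\lesssim b\lesssim a$. For the Hölder class,
$$\rho_\tau\sim\eta^\mu+\varepsilon^{\mu/(1+\mu)},\qquad\Phi_s(\tau)\sim\eta^{\min\{\mu,1/(s-1)\}}+\varepsilon^{\min\{\mu/(1+\mu),1/s\}}. \tag{1.6}$$

In infinite-dimensional $L_p$ and $W_p^k$ we show that $\Phi_s$ is the optimal error bound on $\mathcal P(\sigma)$ up to a logarithmic factor (Theorems 1 and 3). The factor is absent for logarithmic stability and for Hölder stability with $\mu\ne1/(s-1)$. On the Hölder classes these rates are attained by a single a posteriori method, which converges for every problem (Theorem 2). In the same spaces the normal solution cannot be recovered with an error bound better than $\rho_\tau^{1/s}$ (Theorem 4).

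Our methods replace (1.4) by a chain of coupled inequalities, discrete or continuous. Second-order equations of monotone type are classical in Hilbert spaces [2, 15]. The proximal point method also converges there to a solution that need not be normal, with rates under estimates like (1.5) (see [10, 13]). That theory uses the nonexpansiveness of resolvents, which is not available here. We also use the hole-filling argument [17], the balancing principle [9], and averaging over a cube as in [1]. Theorem 4 builds on the known Hölder dependence of a metric projection on the set (see [6]).

The following standard facts will be used (see [2, 7]). In a reflexive space, a mixed variational inequality with a monotone hemicontinuous operator and a proper convex lower semicontinuous functional is solvable if the functional has bounded domain, or if the operator satisfies an estimate of the form (1.1). Such an operator is locally bounded and demicontinuous. By Minty's lemma, replacing $A(x)$ by $A(y)$ in (1.2) does not change the solution set.

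## 2. MAIN RESULTS

Put
$$\nu(L)=(L^s\eta)^{1/(s-1)}+L\varepsilon^{1/s}.$$
The ratio $\nu(L)/L$ is nondecreasing, and $\nu(cL)\leqslant c^{s'}\nu(L)$ for $c\geqslant1$.

We begin with the discrete chain, which uses the function $\sigma$. Let
$$\rho_k=2^{-k},\qquad\beta_k=2\big(\rho_k^{s-1}/\sigma(\rho_k)\big)^{1/s},\qquad L_N=\beta_1+\dots+\beta_N.$$
The chain of length $N$ is the solution $(x_1,\dots,x_N)$ of
$$\xi_k:=\frac{\pi_{k+1}-\pi_k}{\beta_k}\in T_\tau x_k,\qquad\pi_k=U\Big(\frac{x_k-x_{k-1}}{\beta_k}\Big),\qquad1\leqslant k\leqslant N, \tag{2.1}$$
where $x_0=0$ and $\pi_{N+1}=0$. After the $k$-th inclusion is multiplied by $\beta_k$, this is a strictly monotone mixed variational inequality in $X^N$ with bounded domain. It therefore has a unique solution. For $N=1$ it is (1.4).

**Lemma 1.** *Let $P\in\mathcal P(\sigma)$. The chain with exact data satisfies*
$$\|x_k-x_{k-1}\|\leqslant\rho_{k-1},\qquad d(x_k)\leqslant\rho_k,\qquad1\leqslant k\leqslant N.$$

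*Proof.* We first show that $\|\pi_k\|$ is nonincreasing. Put $c_k=(\|\pi_{k+1}\|-\|\pi_k\|)/\beta_k$, and let $2\leqslant k\leqslant N$. If $x_k\ne x_{k-1}$, let $v$ be the unit vector in the direction of $x_k-x_{k-1}$. Then $\langle\pi_k,v\rangle=\|\pi_k\|$, and the monotonicity of $T$ gives
$$c_k\geqslant\langle\xi_k,v\rangle\geqslant\langle\xi_{k-1},v\rangle\geqslant c_{k-1}.$$
If $x_k=x_{k-1}$, then $\pi_k=0$ and $c_k\geqslant0\geqslant c_{k-1}$. Since $c_N\leqslant0$, all $c_k$ are nonpositive. In particular, $\|\xi_k\|\leqslant2\|\pi_k\|/\beta_k$.

For $y\in S$, summation by parts gives
$$0\leqslant\sum_{j=k}^N\beta_j\langle\xi_j,x_j-y\rangle=\langle\pi_k,y-x_{k-1}\rangle-\sum_{j=k}^N\|\pi_j\|\,\|x_j-x_{j-1}\|.$$
Hence $\|x_k-x_{k-1}\|\leqslant d(x_{k-1})$. We have $d(x_0)\leqslant1=\rho_0$. If $d(x_{k-1})\leqslant\rho_{k-1}$, then
$$\|\xi_k\|\leqslant2\rho_{k-1}^{s-1}\beta_k^{-s}=\sigma(\rho_k),$$
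and (1.5) yields $d(x_k)\leqslant\rho_k$. The lemma follows by induction. ■

**Lemma 2.** *For each $P\in\mathcal P(\sigma)$ there is $x(P)\in S$ such that, for all $N$ and all data of level $\tau$, the last element $x_N^\tau$ of the chain* (2.1) *satisfies*
$$\|x_N^\tau-x(P)\|\leqslant C\big(\rho_N+L_N\rho_N/\beta_{N+1}+\nu(L_N)\big). \tag{2.2}$$
*The constant $C$ depends only on $s$ and $m$.*

*Proof.* By (1.3), any $\xi\in Tx$ and $\tilde\xi\in T_\tau\tilde x$ satisfy
$$\langle\xi-\tilde\xi,x-\tilde x\rangle\geqslant-\eta\|x-\tilde x\|-2\varepsilon.$$
Let $(x_k)$ be the exact chain of length $N'\geqslant N$. Put $u_k=x_k-x_k^\tau$ and $M=\max_{k\leqslant N}\|u_k\|$. Apply the last inequality at each node, multiply by $\beta_k$, and sum by parts:
$$\sum_{k=1}^N\langle\pi_k-\pi_k^\tau,u_k-u_{k-1}\rangle\leqslant\langle\pi_{N+1},u_N\rangle+L_N(\eta M+2\varepsilon).$$
By (1.1) and Hölder's inequality, the left side is at least
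$$m\sum_{k=1}^N\beta_k^{1-s}\|u_k-u_{k-1}\|^s\geqslant mL_N^{1-s}M^s.$$
Lemma 1 gives $\|\pi_{N+1}\|\leqslant(\rho_N/\beta_{N+1})^{s-1}$. Therefore $M\lesssim L_N\rho_N/\beta_{N+1}+\nu(L_N)$. Lemma 1 also gives $\|x_{N'}-x_N\|\leqslant2\rho_N$. Thus (2.2) holds with $x_{N'}$ in place of $x(P)$.

Since $\beta_k/\beta_{N+1}\leqslant2^{(N+1-k)/s'}$ for $k\leqslant N$, we have $L_N\rho_N/\beta_{N+1}\lesssim2^{-N/s}$. The same estimate with $\eta=\varepsilon=0$ now shows that the last elements of the exact chains form a Cauchy sequence. Its limit $x(P)$ lies in $S$ by Lemma 1. Letting $N'\to\infty$ proves (2.2). ■

To remove the dependence on $\sigma$ in the Hölder case, we pass to a continuous chain. For $t\geqslant0$ and $v\in X$ put
$$V(t)=\frac1{(e+t)\ln^2(e+t)},\qquad\Lambda(t)=\int_t^\infty V=\frac1{\ln(e+t)},$$
$$\Theta(t,v)=U(v)+\Big(\frac{\|v\|}{V(t)}-1\Big)_+\frac{U(v)}{\|v\|^{s-1}},\qquad\Theta(t,0)=0.$$
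The second term of $\Theta$ is the derivative of a convex function, so $\Theta(t,\cdot)$ also satisfies (1.1). This term penalizes speeds above $V(t)$, and it will give strong convergence when (1.5) fails.

For $L\geqslant1$, let $x=x_L^\tau\in W_s^1(0,L;X)$ solve
$$\begin{aligned}\langle U(x(0)),z(0)-x(0)\rangle&+\int_0^L\langle\Theta(t,x'),z'-x'\rangle\,dt\\&+\int_0^L\big[\langle A_h(x)-f_\delta,z-x\rangle+\varphi_\varepsilon(z)-\varphi_\varepsilon(x)\big]dt\geqslant0\end{aligned} \tag{2.3}$$
for all $z\in W_s^1(0,L;X)$. Restricted to constant paths, this is (1.4) with $\alpha=1/L$.

The operator in (2.3) is hemicontinuous, because $A_h$ is demicontinuous and bounded on compact sets. It satisfies an estimate of the form (1.1). Hence the solution exists and is unique, and it takes values in $B$. We write $x_L$ for the solution with exact data.

Hölder's inequality gives
$$\max_{[0,t]}\|u\|^s\leqslant(1+t)^{s-1}\Big(\|u(0)\|^s+\int_0^t\|u'\|^s\Big). \tag{2.4}$$
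Test the inequality for $x_L$ with $x_L^\tau$, test the one for $x_L^\tau$ with $x_L$, and add. For $M=\max_{[0,L]}\|x_L^\tau-x_L\|$ we get $m(2L)^{1-s}M^s\leqslant L(\eta M+2\varepsilon)$. Consequently,
$$\|x_L^\tau(L)-x_L(L)\|\leqslant\frac4m\,\nu(L). \tag{2.5}$$

For $x=x_L$ put $\pi=\Theta(t,x')$ and $E(t)=\int_t^L\langle\pi,x'\rangle$. With $u=\|x'\|/V$ we have
$$\|\pi\|=\|x'\|^{s-1}+(u-1)_+,\qquad\langle\pi,x'\rangle=\|x'\|^s+Vu(u-1)_+. \tag{2.6}$$
Testing (2.3) with a constant $y\in\operatorname{dom}\varphi$ and using the monotonicity of $A$, we find
$$E(0)+\int_0^L\big[\langle A(y)-f,x-y\rangle+\varphi(x)-\varphi(y)\big]dt\leqslant1. \tag{2.7}$$
For $y\in S$ the integrand is nonnegative. Hence $E(0)\leqslant1$, and for each fixed $t$ the integrals $\int_0^t\varphi(x_L)$ are bounded uniformly in $L\geqslant t$.

**Lemma 3.** *For every problem $P$, the points $x_L(L)$ converge strongly to a solution $x^\dagger(P)$ as $L\to\infty$.*

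*Proof.* Let $Y$ be the reflexive space of paths $y:[0,\infty)\to X$ with norm
$$\|y(0)\|+\|y'\|_{L_s(dt)}+\|y'\|_{L_2(dt/V)}.$$
Each $y\in Y$ has a limit $y(\infty)$, and
$$\|y(t)-y(\infty)\|^2\leqslant\Lambda(t)\int_t^\infty\|y'\|^2/V. \tag{2.8}$$
The formula
$$\langle\mathcal Uy,z\rangle=\langle U(y(0)),z(0)\rangle+\int_0^\infty\langle\Theta(t,y'),z'\rangle\,dt$$
defines an operator $\mathcal U:Y\to Y^*$ that is bounded on bounded sets. Extend $x_L$ as a constant for $t>L$. By (2.6), the bound $E(0)\leqslant1$ and the inequality $u^2\leqslant2u(u-1)_++4$, the family $(x_L)$ is bounded in $Y$.

Take any two sequences of lengths tending to infinity. After passing to subsequences, the corresponding paths $y_n^1,y_n^2$ converge weakly in $Y$ to some $y^1,y^2$. It suffices to prove that $y^i(\infty)\in S$ and that $\|y_n^1(\infty)-y_n^2(\infty)\|\to0$.

By (2.8), the mean of $x_L$ over $[0,L]$ differs from $x_L(L)$ by $o(1)$. Divide (2.7) by $L$, and apply Jensen's inequality and Minty's lemma. This gives $y^i(\infty)\in S$.

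Put $w=(y^1+y^2)/2$ and $\bar w=w(\infty)\in S$. For $k\geqslant2$ let
$$\chi_k=\min\{1,(k\Lambda-1)_+\},\qquad z_k=\chi_kw+(1-\chi_k)\bar w.$$
Each $\chi_k$ has compact support. We claim that $z_k\to w$ in $Y$. Indeed, $z_k(0)=w(0)$ and
$$(z_k-w)'=-(1-\chi_k)w'+\chi_k'(w-\bar w).$$
The first term tends to zero in both norms. The second tends to zero in $L_s(dt)$, since $|\chi_k'|\leqslant2/(e+t)$ and its support moves to infinity. It also tends to zero in $L_2(dt/V)$, since $\int|\chi_k'|^2/V=k$, while $\|w-\bar w\|^2=o(1/k)$ on that support by (2.8).

Fix $k$ and test (2.3) with $z_k$. For large $n$, convexity, monotonicity and $\bar w\in S$ give
$$\langle\mathcal Uy_n^i,y_n^i-z_k\rangle\leqslant\int\chi_k\big[\langle A(w)-f,w-y_n^i\rangle+\varphi(w)-\varphi(y_n^i)\big]dt.$$
Add these inequalities for $i=1,2$. By weak lower semicontinuity and the bound following (2.7), the integrals $\int\chi_k\varphi(y^i)$ are finite, and the upper limit of the right side is at most
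$$\int\chi_k[2\varphi(w)-\varphi(y^1)-\varphi(y^2)]\,dt\leqslant0.$$
Therefore
$$\limsup_n\sum_{i=1}^2\langle\mathcal Uy_n^i-\mathcal Uz_k,y_n^i-z_k\rangle\leqslant2\langle\mathcal Uz_k,z_k-w\rangle.$$
The right side tends to zero as $k\to\infty$. By (1.1) and (2.4), $y_n^1-y_n^2\to0$ uniformly on bounded intervals. By (2.8), $\|y_n^1(\infty)-y_n^2(\infty)\|\to0$. ■

Put $b(L)=\sup_{L'\geqslant L}\|x_{L'}(L')-x^\dagger(P)\|$.

**Lemma 4.** *Let $P\in\mathcal P_{\mu,\kappa}$ and $r=1+1/\mu$. There are $C,c>0$, depending only on $s,m,\mu,\kappa$, such that:*

(i) *if $r>s$, then $b(L)\leqslant CL^{-s/(r-s)}$;*

(ii) *if $r=s$, then $b(L)\leqslant Ce^{-cL}$;*

(iii) *if $r<s$, then $b(L)=0$ for $L\geqslant C$.*

*Proof.* Let $x=x_L$ and $y^*\in Ty$, and let $\chi$ be Lipschitz with values in $[0,1]$ and $\chi(0)=0$. Testing (2.3) with $x+\chi(y-x)$ gives
$$\int_0^L\chi\langle\pi,x'\rangle+\int_0^L\chi\langle y^*,x-y\rangle\leqslant\int_0^L\chi'\langle\pi,y-x\rangle. \tag{2.9}$$

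*Step 1: one interval.* Let $I=[t,t+\theta]\subset[0,L]$ with $0<\theta\leqslant2t$, and put
$$D=E(t)-E(t+\theta),\qquad l=\int_I\|x'\|,\qquad a=\frac1\theta\int_I\|\pi\|.$$
From (2.6) and Hölder's inequality,
$$l\leqslant\theta^{1/s'}D^{1/s},\qquad a\leqslant(D/\theta)^{1/s'}+\frac{D}{\theta V(t+\theta)}. \tag{2.10}$$
Moreover, $3al\leqslant C_0D$ with an absolute constant $C_0$. To see this, apply Chebyshev's inequality for similarly ordered functions to the pairs $(\|x'\|^{s-1},\|x'\|)$ and $((u-1)_+,u)$, and note that $V$ varies on $I$ by a bounded factor.

We claim that
$$E(t+\theta)\leqslant C_0D+\kappa a(8a/\theta)^\mu. \tag{2.11}$$
Let $\chi$ vanish before $I$, equal $1$ after $I$, and be affine on $I$. Then (2.9) gives
$$E(t+\theta)\leqslant a\max_I\|x-\bar y\|\quad\text{for every }\bar y\in S. \tag{2.12}$$
So we may assume that $a>0$, and hence $l>0$.

Next let $\chi$ be the symmetric tent function of height $1$ on $I$, and let $\hat x$ be the mean of $x$ with weight $\chi$. Choose $y$ so that
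$$y^*:=\frac{4a}\theta\,U\Big(\frac{\hat x-y}{l}\Big)\in Ty.$$
This is possible because the inclusion is a monotone mixed variational inequality with bounded domain. For $\zeta=\|\hat x-y\|/l$, inequality (2.9) gives $2al\zeta^s\leqslant2al(1+\zeta)$. Thus $\zeta\leqslant2$ and $\zeta^{s-1}\leqslant2$, so $\|y^*\|\leqslant8a/\theta$. By (1.5) there is $\bar y\in S$ with
$$\max_I\|x-\bar y\|\leqslant3l+\kappa(8a/\theta)^\mu.$$
Together with (2.12), this proves (2.11).

*Step 2: iteration.* Choose $\gamma<1$ so close to $1$ that
$$\gamma^{-r/s}\leqslant2,\qquad\gamma^{1+r/s'}\geqslant\frac{C_0+1/2}{C_0+1}.$$
For a number $H\geqslant e$, to be fixed below, put
$$g_j=\gamma^j,\quad\theta_j=Hg_j^{1-r/s},\quad t_0=H,\quad t_{j+1}=t_j+\theta_j,\quad E_j=g_j^{1+r/s'}.$$
Then $\theta_j\leqslant2t_j$. We show by induction that $E(t_j)\leqslant E_j$ whenever $t_j\leqslant L$. This is true for $j=0$.

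Suppose it is true for $j$, and let $t_{j+1}\leqslant L$. On $I=[t_j,t_{j+1}]$ we have $D/\theta_j\leqslant g_j^r/H$. Since $t_{j+1}\leqslant H(j+2)\max\{1,g_j^{1-r/s}\}$,
$$\frac{g_j^{r/s}}{HV(t_{j+1})}\lesssim(j+2)\max\{g_j^{r/s},g_j\}(\ln H+j+1)^2\lesssim\ln^2H,$$
with constants independent of $j$ and $H$. Thus (2.10) gives
$$a\lesssim(\ln H)^2g_j^{r/s'}. \tag{2.13}$$
Because $\mu r=1+\mu$, the last term in (2.11) is $\lesssim H^{-\mu}(\ln H)^4E_j$. Fix $H$ so large that this term is at most $E_j/2$. Then (2.11) yields
$$(C_0+1)E(t_{j+1})\leqslant(C_0+1/2)E_j,$$
which completes the induction.

By Hölder's inequality, the length of the path $x$ over $[t_j,t_{j+1}]\cap[0,L]$ is at most $\theta_j^{1/s'}E_j^{1/s}=H^{1/s'}g_j$. If $t_\infty=\lim t_j\leqslant L$, then $E(t_\infty)=0$, and $x$ is constant after $t_\infty$. In all cases,
$$\int_{t_j}^L\|x'\|\lesssim g_j\quad\text{if }t_j\leqslant L. \tag{2.14}$$

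*Step 3: two lengths.* Let $t_{j+1}\leqslant L\leqslant L'$, $x=x_L$ and $y=x_{L'}$. Let $\chi$ equal $1$ on $[0,t_j]$, vanish after $t_{j+1}$, and be affine in between. Test the two inequalities (2.3) with $x+\chi(y-x)$ and $y+\chi(x-y)$, and add them. The terms containing $A$ and $\varphi$ have a nonpositive sum. For $M=\max_{[0,t_j]}\|x-y\|$, the estimates (1.1), (2.4), (2.13) and (2.14) give
$$t_j^{1-s}M^s\lesssim g_j^{r/s'}(M+g_j).$$
Since $t_jg_j^{r/s}\geqslant Hg_j/2\geqslant g_j$, it follows that $M\lesssim t_jg_j^{r/s}$. Using (2.14) again and letting $L'\to\infty$, we obtain
$$b(L)\lesssim t_jg_j^{r/s}\quad\text{whenever }t_{j+1}\leqslant L.$$
If $r>s$, then $t_j\sim g_j^{1-r/s}$. If $r=s$, then $t_j=H(j+1)$. If $r<s$, the sequence $t_j$ is bounded. Together with $b\leqslant2$, these facts give the three assertions. ■

We can now prove the upper bounds. Put $\lambda_N=L_N/\max_{k\leqslant N}\beta_k$, so that $1\leqslant\lambda_N\leqslant N$.

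**Theorem 1.** *Let $N\geqslant1$ be the largest integer with $Q_s(\rho_N)\leqslant1$, and return the last element of the chain* (2.1). *If there is no such integer, return $0$. On $\mathcal P(\sigma)$ this method has the error bound*
$$C\,\Phi_s(\tau)\ln^{s'}\big(e/\Phi_s(\tau)\big).$$
*If $\lambda=\sup_N\lambda_N<\infty$, it has the error bound $C\lambda^{s'}\Phi_s(\tau)$. In both cases $C$ depends only on $s$ and $m$.*

*Proof.* Write $\Phi=\Phi_s(\tau)$. If there is no such $N$, then $\Phi\geqslant1/2$ and the assertion is trivial. Otherwise put $\beta=\max_{k\leqslant N}\beta_k$. The identity $\nu(\beta_k/2)=\rho_kQ_s(\rho_k)$ and the choice of $N$ give
$$\nu(\beta/2)\leqslant\Phi,\qquad\rho_{N+1}\leqslant\min\{\Phi,\nu(\beta_{N+1}/2)\}.$$
Hence $\rho_N\leqslant2\Phi$ and $\nu(L_N)\leqslant(2\lambda_N)^{s'}\Phi$.

We also have $\rho_{N+1}/\beta_{N+1}\leqslant\Phi/\beta$. This is immediate if $\beta_{N+1}\geqslant\beta$, and otherwise it follows from the monotonicity of $\nu(L)/L$. So $L_N\rho_N/\beta_{N+1}\leqslant2\lambda_N\Phi$, and Lemma 2 bounds the error by $C\lambda_N^{s'}\Phi$.

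Finally, $Q_s(\rho)\leqslant(\rho_N/\rho)^{1/(s-1)}$ for $\rho\geqslant\rho_N$, because $\sigma(t)/t$ is nondecreasing. Therefore $\Phi\leqslant\rho_N^{1/(s-1)}$, and $\lambda_N\leqslant N\lesssim\ln(e/\Phi)$. ■

The number $\lambda$ is finite when $\beta_k$ eventually increases or decreases at least geometrically. This covers the Hölder classes with $\mu\ne1/(s-1)$. It also covers logarithmic stability, $\sigma(t)=t\exp(-t^{-1/a})$ with $a>0$, where $\Phi_s(\tau)\sim\ln^{-a}(1/(\eta+\varepsilon))$ as $\tau\to0$.

**Theorem 2.** *Let $\hat L$ be the smallest number $L\in\{1,2,4,\dots\}$ such that*
$$\|x_L^\tau(L)-x_{L'}^\tau(L')\|\leqslant\frac{16}m\,\nu(L')\quad\text{for all }L'\in\{2L,4L,\dots\}, \tag{2.15}$$
*and put $x^\tau=x_{\hat L}^\tau(\hat L)$. Then:*

(i) *for every problem $P$, $x^\tau$ converges strongly to the solution $x^\dagger(P)$ as $\tau\to0$;*

(ii) *if $P\in\mathcal P_{\mu,\kappa}$ and $\mu\ne1/(s-1)$, then*
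$$\|x^\tau-x^\dagger(P)\|\leqslant C\big(\eta^{\min\{\mu,1/(s-1)\}}+\varepsilon^{\min\{\mu/(1+\mu),1/s\}}\big);$$

(iii) *if $P\in\mathcal P_{\mu,\kappa}$ and $\mu=1/(s-1)$, the same estimate holds with the extra factor $\ln^{s'}(e+1/(\eta+\varepsilon))$.*

*The constant $C$ depends only on $s,m,\mu,\kappa$. The method does not use $\mu$ or $\kappa$.*

*Proof.* All paths lie in $B$ and $\nu(L)\to\infty$. So $\hat L$ exists, and only finitely many comparisons are needed in (2.15).

Put $n(L)=4\nu(L)/m$, and let $L_*$ be the first dyadic length with $b(L_*)\leqslant n(L_*)$. By (2.5), $\|x_L^\tau(L)-x^\dagger(P)\|\leqslant2n(L)$ for $L\geqslant L_*$. Hence $L_*$ satisfies (2.15), so $\hat L\leqslant L_*$ and
$$\|x^\tau-x^\dagger(P)\|\leqslant6n(L_*).$$
For dyadic $L<L_*$ we have $b(L)\geqslant b(L_*/2)>n(L_*/2)\geqslant n(L_*)/4$. For $L\geqslant L_*$ we have $n(L)\geqslant n(L_*)$. Consequently,
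$$\|x^\tau-x^\dagger(P)\|\leqslant24\min_{L\in\{1,2,4,\dots\}}\big(b(L)+n(L)\big).$$
Assertion (i) now follows from Lemma 3.

For the rest we use Lemma 4. If $r>s$, put $\rho=\eta^\mu+\varepsilon^{1/r}$ and take $L\sim\rho^{1-r/s}$. Then $b(L)+n(L)\lesssim\rho$. If $r<s$, take for $L$ a sufficiently large constant. If $r=s$, take $L$ comparable to a sufficiently large multiple of $\ln(e+1/(\eta+\varepsilon))$. ■

We turn to lower bounds. They apply to arbitrary methods, including those that know $\sigma$.

**Theorem 3.** *Let a method have the error bound $\omega$ on $\mathcal P(\sigma)$.*

(i) *If $X\ne\{0\}$, then $\omega(\tau)\geqslant c\rho_\tau$ with an absolute constant $c>0$.*

(ii) *Let $2\leqslant q<\infty$. Suppose that for every $n$ there are $e_1,\dots,e_n\in X$ with*
$$\tfrac12\|a\|_q\leqslant\Big\|\sum_ia_ie_i\Big\|\leqslant\|a\|_q,\qquad a\in\mathbb R^n.$$
*Then $\omega(\tau)\geqslant c(q)\Phi_q(\tau)$ with $c(q)>0$.*

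*Proof.* Fix $\rho\in(0,1]$ and $n\geqslant1$. The cube
$$K=\Big\{\tfrac12\rho\,n^{-1/q}\sum_ia_ie_i:\ |a_i|\leqslant1\Big\}\subset B$$
has diameter at most $\rho$. Extend its coordinates $a_i$ to linear functionals on $X$ of norm at most $4n^{1/q}/\rho$. For $o\in\{-1,1\}^n$ put
$$\ell_o=\frac1n\sum_io_ia_i,\qquad G_o(x)=2\rho\sigma(\rho)\big(\tfrac12-\ell_o(x)\big)_+^2.$$
Consider the two families of problems $(G_o',0,I_K)$ and $(0,0,G_o+I_K)$, where $I_K$ is the indicator function of $K$. Both have the operator $T_o=G_o'+\partial I_K$ and the solution set $S_o=\{x\in K:\ell_o(x)\geqslant1/2\}$.

These problems belong to $\mathcal P(\sigma)$. Indeed, let $x\in K$ and $g=\frac12-\ell_o(x)>0$. Moving from $x$ toward the vertex with coordinates $o$, we reach a point $y\in S_o$ with $\ell_o(y)=1/2$ and $\|x-y\|\leqslant2g\rho$. Every $\xi\in T_ox$ satisfies $\langle\xi,x-y\rangle\geqslant4\rho\sigma(\rho)g^2$. Since $d(x)\leqslant\min\{\rho,2g\rho\}$,
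$$\|\xi\|\geqslant2g\sigma(\rho)\geqslant\sigma(\rho)d(x)/\rho\geqslant\sigma(d(x)).$$

Let $o^i$ be $o$ with the $i$-th sign changed. On $K$ we have $|\ell_o-\ell_{o^i}|\leqslant2/n$, and therefore
$$\|G_o'-G_{o^i}'\|\leqslant80\sigma(\rho)n^{1/q-1},\qquad|G_o-G_{o^i}|\leqslant12\rho\sigma(\rho)/n.$$
Choose $n$ as the least positive integer with
$$n\geqslant\min\big\{(80\sigma(\rho)/\eta)^{q/(q-1)},\ 12\rho\sigma(\rho)/\varepsilon\big\},$$
where division by zero gives $+\infty$. In one of the two families, the problem with index $o^i$ is then data of level $\tau$ both for itself and for the problem with index $o$. The solutions $x_o\in S_o$ selected by the method in this family therefore satisfy $\|x_o-x_{o^i}\|\leqslant2\omega(\tau)$. Averaging over all $o$, we obtain
$$\frac12\leqslant\mathbb E\,\ell_o(x_o)=\frac1{2n}\sum_i\mathbb E\,o_i\,a_i(x_o-x_{o^i})\leqslant\frac{4n^{1/q}}\rho\,\omega(\tau).$$
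Thus
$$\omega(\tau)\geqslant\rho n^{-1/q}/8\geqslant c(q)\rho\min\{1,Q_q(\rho)\}.$$
Taking the supremum over $\rho$ proves (ii). For $\rho=\rho_\tau/80$ we get $n=1$, so the construction needs only one unit vector. This proves (i). ■

Infinite-dimensional $L_p$ and $W_p^k$ satisfy the hypothesis of (ii) with $q=s=\max\{2,p\}$. For $p\geqslant2$ one takes functions with disjoint supports, and for $p<2$ one uses Dvoretzky's theorem. In these spaces the bounds of Theorems 1 and 2 are therefore optimal, apart from the stated logarithms. For Hölder stability with $\mu<1/(s-1)$, part (i) and (1.6) show that they are optimal in every nonzero space satisfying (1.1).

**Theorem 4.** *Suppose there is $c_1>0$ such that, for every sufficiently small $\rho>0$, some unit vectors $w,z\in X$ satisfy*
$$\langle U(w),z\rangle\geqslant1-\rho,\qquad\|w-z\|\geqslant c_1\rho^{1/s}. \tag{2.16}$$
*Let a method have the error bound $\omega$ on $\mathcal P(\sigma)$, with $x(P)$ the normal solution of $P$. Then*
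$$\omega(\tau)\geqslant c\,\rho_\tau^{1/s},$$
*where $c>0$ depends only on $X$ and $s$.*

*Proof.* Take $\rho=c_0\rho_\tau$ with a small constant $c_0>0$, and take $w,z$ as in (2.16). Put
$$\ell=U(w),\qquad u=(1-\rho)z,\qquad g=1-\ell(u)\in[\rho,2\rho],\qquad v=u+gw.$$
Let $K=\frac12\operatorname{conv}\{u,v,w\}\subset B$. The problem $P_0=(0,0,I_K)$ has the solution set $K$ and belongs to $\mathcal P(\sigma)$.

By the definition of $\rho_\tau$, the problem $P_0$ is data of level $\tau$ for at least one of
$$\big(0,\ \sigma(\rho)\ell,\ I_K\big),\qquad\big(0,\ 0,\ I_K+\sigma(\rho)(\tfrac12-\ell)\big).$$
Call this problem $P_1$. Its solution set is the edge $\frac12[v,w]$, on which $\ell=1/2$. Its normal solution is therefore $w/2$.

If $x\in K$ lies off this edge, then $y=x+(\frac12-\ell(x))w$ lies on it, and $\|x-y\|\leqslant\rho$. For $P_1$ and any $\xi\in Tx$ we have $\langle\xi,x-y\rangle\geqslant\sigma(\rho)\|x-y\|$. Hence $\|\xi\|\geqslant\sigma(\rho)\geqslant\sigma(d(x))$, and $P_1\in\mathcal P(\sigma)$.

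Write the normal solution $x$ of $P_0$ as $2x=\theta_1u+\theta_2v+(1-\theta_1-\theta_2)w$. Then
$$1-\theta_1g=\ell(2x)\leqslant\|2x\|\leqslant\|u\|=1-\rho,$$
so $\theta_1\geqslant1/2$. Since $2x-w=(\theta_1+\theta_2)(u-w)+\theta_2gw$, we get
$$4\omega(\tau)\geqslant\|2x-w\|\geqslant\tfrac12(c_1\rho^{1/s}-\rho)-\rho.$$
For small $c_0$ the right side is at least $c_1\rho^{1/s}/4$. ■

Condition (2.16) holds in $L_p$ and $W_p^k$, which contain the plane $\ell_p^2$ isometrically. For $p\geqslant2$ take $w=(1,0)$ and $z=((1-\rho)^{1/p},\rho^{1/p})$. For $p<2$ use the fact that the unit circle is twice continuously differentiable near $w=2^{-1/p}(1,1)$.

**Remark.** In these spaces, on a Hölder class, no method converging to the normal solution has an error bound of better order than
$$\eta^{\mu/s}+\varepsilon^{\mu/(s(1+\mu))}.$$
Both exponents are strictly smaller than those of $\Phi_s$ in (1.6). Thus the loss is caused by the choice of the normal solution, and no parameter rule that converges to it can remove the loss.

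Two points are not settled here. We do not determine the exact logarithmic factor at $\mu=1/(s-1)$. For $\mu>1/(s-1)$, the lower bound $\eta^{1/(s-1)}$ uses perturbations of the operator, and we do not claim it when only $f$ is perturbed.

## 3. EXAMPLE

Consider a one-dimensional version of the seepage problem with a limiting gradient discussed in [5]. Let $p\geqslant2$ and $X=\{x\in W_p^1(0,1):x(0)=0\}$, with the norm $\|x'\|_{L_p}$. Then $s=p$, and we identify $X^*$ with $L_{p'}$. For $\beta>0$, $\vartheta\geqslant0$ and $F\in L_{p'}$ put
$$\langle A(x),y\rangle=\int_0^1(|x'|-\beta)_+^{p-1}\operatorname{sign}(x')\,y'\,dt,$$
$$\varphi_0(x)=\vartheta\int_0^1(|x'|-\beta)_+\,dt,\qquad\langle f,y\rangle=\int_0^1Fy'\,dt.$$
The inclusion $\xi\in A(x)-f+\partial\varphi_0(x)$ means that $x'\in\Gamma(F+\xi)$ almost everywhere, where
$$\Gamma(0)=[-\beta,\beta],\qquad\Gamma(c)=\operatorname{sign}(c)\big(\beta+(|c|-\vartheta)_+^{1/(p-1)}\big)\quad\text{for }c\ne0.$$
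The solution set $S$ is bounded. It is infinite-dimensional whenever the stagnant zone $\{F=0\}$ has positive measure.

Assume that $\operatorname{mes}\{0<|F|\leqslant t\}\leqslant Ct^a$ for some $a>0$ and all $t>0$. The distance from $x'$ to $\Gamma(F)$ is pointwise at most
$$2|\xi|^{1/(p-1)}+2\beta\,\mathbf 1_{\{0<|F|\leqslant|\xi|\}}.$$
The set in the last term has measure at most $Ct^a+\|\xi\|^{p'}t^{-p'}$ for every $t>0$. Choosing $t=\|\xi\|^{p'/(a+p')}$ gives
$$d(x)\lesssim\|\xi\|^{1/(p-1)}+\|\xi\|^\mu,\qquad\mu=\frac{a}{(p-1)(a+p')}<\frac1{p-1}.$$

Choose $R$ with $S\subset\frac R2B$, and put $\varphi=\varphi_0+I_{RB}$. Any $\xi\in Tx$ has the form $\xi_0+\xi_1$, where $\xi_0\in A(x)-f+\partial\varphi_0(x)$ and $\xi_1\in\partial I_{RB}(x)$. For $y\in S$, monotonicity gives
$$\tfrac R2\|\xi_1\|\leqslant\langle\xi_1,x-y\rangle\leqslant\langle\xi,x-y\rangle\leqslant\tfrac{3R}2\|\xi\|.$$
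Hence $\|\xi_0\|\leqslant4\|\xi\|$. So the constraint does not change $S$, and after rescaling the ball the problem belongs to $\mathcal P_{\mu,\kappa}$ for some $\kappa$.

By Theorem 2, the method (2.3), (2.15) converges in $W_p^1$ to a definite solution at the rate
$$O\big((h+\delta)^\mu+\varepsilon^{\mu/(1+\mu)}\big).$$
It needs no source condition, and it uses neither the exponent $a$ nor the position of the stagnant zone.
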